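# Minimal Size of Boltzmann Machines and DBM's at Every Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a factor $1+o(1)$, how many hidden units a Boltzmann Machine needs to approximate every distribution on $\{0,1\}^n$ within a given total variation error. If that accuracy requires $R$ bits per visible state, the number is $\sqrt{2^{n+1}R/(R+3n/4)}$. This holds for constant error and for errors vanishing at any speed. We also find the minimal size of Deep Boltzmann Machines (DBM's) and their minimal depth at exponential widths. The constant $3/4$ is specific to undirected connections: at constant error, directed networks need at least $\sqrt{3/2}$ times as many units, and Deep Belief Networks (DBN's) need more layers than DBM's of the same width. Finally, $(1+o(1))\sqrt{8\cdot 2^n/(3n)}$ hidden units are necessary and sufficient to produce all support sets, and the cut polytope on $N$ nodes has $N^{(3/4+o(1))N^2}$ faces.

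## 1 Introduction

Montúfar [1] asked whether the sizes that parameter counting suggests for universal approximators can be attained. He observed that the count is most economical in units for two hidden layers of size $\sqrt{2^n}$, and he proposed testing a network on a difficult support set. Later constructions [2, 3, 4] use $2^{n-o(n)}$ hidden units. For the related problem in which hidden variables are minimized over, the order $2^{n/2}$ is known to be correct [5]. Recent work compares the architectures at polynomial size [6].

Parameter counting says nothing once a positive error is allowed, and it does not distinguish directed from undirected connections. What matters then is how much information one weight can convey to the visible distribution. We show that in an undirected network of width $w=2^{\beta n}$ the answer is *one real number together with $(1-\beta/2)n$ bits*. If the accuracy requires $R$ bits per visible state, the critical number of weights is therefore

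$$D_\beta:=2^n\,\frac{R}{R+(1-\beta/2)n}. \tag{1}$$

Our main result, Theorem 7, gives the following minimal sizes, up to factors $1+o(1)$.

| minimal number of | any error | constant error |
|---|---|---|
| hidden units, Boltzmann Machine | $\sqrt{2D_{1/2}}$ | $\sqrt{\tfrac83R2^n/n}$ |
| hidden units, directed network | | at least $\sqrt{4R2^n/n}$ |
| hidden units, DBM | $2\sqrt{D_{1/2}}$ | $\sqrt{\tfrac{16}3R2^n/n}$, also for DBN's |
| layers, DBM of width $w$ | $D_\beta/w^2$ | $R2^n/((1-\beta/2)nw^2)$ |
| layers, DBN of width $w$ | | at least $R2^n/((1-\beta)nw^2)$ |

Thus the value $2\sqrt{2^n}$ of [1] is correct at error zero, and too large by a factor of order $\sqrt n$ at constant error.

### 1.1 Boltzmann Machines, DBM's and DBN's

A Boltzmann Machine has $N=n+m$ binary units, $n$ of them visible, and joint distributions $P(x)\propto\exp\langle\theta,F(x)\rangle$. The vector $F(x)\in\{0,1\}^d$ lists the $x_i$ and the products $x_ix_j$ of connected units. In a DBM the units form a chain of layers, starting with the visible one, and only consecutive layers are connected.

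A *directed unit* is on when an affine function of earlier units exceeds an independent logistic random variable. A directed network consists of such units on any acyclic graph. A DBN is layered, with a Restricted Boltzmann Machine (RBM) as its two top layers and directed units below.

We write $\|p-q\|=\frac12\sum_v|p(v)-q(v)|$, and $\log$ has base two. A network is *$\varepsilon$-universal* if every distribution on $\{0,1\}^n$ is within $\varepsilon$ of the closure of its set of visible distributions. Throughout, $n\to\infty$, and $\varepsilon$ is either a constant in $(0,1)$ or a non-negative sequence tending to zero.

### 1.2 Accuracy and rate

Let $\mathcal N_k(\varepsilon)$ be the least size of an $\varepsilon$-net in the simplex of distributions on $k$ points. The number $R$ in (1) is

$$R=R(\varepsilon):=\lim_{k\to\infty}\tfrac1k\log\mathcal N_k(\varepsilon).$$

For $\varepsilon=0$ we put $R=\infty$ and $D_\beta=2^n$.

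**Lemma 1.** (Rate)

*(a) On $(0,1)$ the limit exists, is continuous and positive, and satisfies $|R-\log(1/\varepsilon)|\le3$.*

*(b) Fix $\delta>0$. Suppose that $\varepsilon$ is constant and $k$ is large, or that $\varepsilon>0$ is small enough and $k$ is arbitrary. Then some $\varepsilon$-net is described by words of at most $(1+\delta)Rk$ bits. A Boolean circuit of size polynomial in the word length computes from each word $k$ integers proportional to its probabilities.*

*Proof.* Let $j=\lceil\log(1/\gamma)\rceil$. Every distribution is within $\gamma$ of one whose entries are multiples of $2^{-j}/k$. Write the last $j$ bits of each numerator in binary and the quotient by $2^j$ in unary. This *rounding code* has at most $k(\log(1/\gamma)+3)$ bits. Comparing the volumes of the simplex and an $\ell_1$-ball gives

$$\mathcal N_k(\varepsilon)\ge(4\varepsilon)^{1-k}. \tag{2}$$

Once the limit is known to exist, these facts give the estimate in (a) and the second case of (b).

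Let $\underline R,\overline R$ be the lower and upper limits. Cut the $k$ points into parts of constant size $k_0$, one of which may be smaller. Round the vector of their masses with accuracy $\gamma$, and take the conditional distributions from optimal $\varepsilon$-nets. This *product code* is an $(\varepsilon+\gamma)$-net with at most $(\log\mathcal N_{k_0}(\varepsilon)+\log(1/\gamma)+4)/k_0+o(1)$ bits per point. Hence $\overline R(\varepsilon+\gamma)\le\underline R(\varepsilon)$.

Next cut the points into $j$ nearly equal parts, and let $\|p-q\|=\eta\le\varepsilon$. One part carries at least $\eta/j$ of the excess of $q$ over $p$, and one carries at least $\eta/j$ of the deficit. Changing the conditional distribution of $q$ on their union lowers the distance by $\eta/j$. Rounding the new conditional distribution with accuracy $\varepsilon/(2j)$ shows that

$$\underline R\big((1-\tfrac1{2j})\varepsilon\big)\le\underline R(\varepsilon)+\tfrac2j\big(\log(2j/\varepsilon)+3\big).$$

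So the monotone function $\underline R$ has no jumps, and $\overline R=\underline R$. For the first case of (b), use the product code built from $(\varepsilon-2\gamma)$-nets, moved by at most $\gamma$ to rational points, with $\gamma$ small and $k_0$ large.

For positivity, let $S$ be a random set of $\lfloor(1-\varepsilon)k/2\rfloor$ points. A fixed $q$ is within $\varepsilon$ of the uniform distribution on $S$ only if the average of $\min(|S|q_i,1)$ over $S$ is at least $1-\varepsilon$. Its expectation is at most $(1-\varepsilon)/2$, so Hoeffding's inequality bounds the probability by $e^{-\Omega(k)}$. □

### 1.3 Idea for storing more information in an undirected weight

Take two layers of width $w$ and switch on a single unit $a$ of the first. A threshold $u$ then switches on the $u$ units of the second layer that are most strongly connected to $a$. The *order* of the weights at $a$ can be read in this way, which gives $\log w$ bits per weight. This is the rate of feedforward threshold circuits, whose worst-case size $(2+o(1))\sqrt{2^n/n}$ was found by Nechiporuk and Lupanov [7, 8]. We follow their scheme of a large table with a small decoder.

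An undirected weight also acts backwards. Suppose that $a$ could take an integer amplitude $k$ up to about $\sqrt w$. The second layer would respond identically to all $k$, and small perturbations of the same weights could decide which $k$ is most probable. This gives another $\frac12\log w$ bits per weight.

Two devices make this possible. First, we imitate the amplitude with binary units by switching on $k+1$ concurrent lines of a finite plane, as in codes with disjoint repair groups [9]. Second, reading leaves behind an energy that depends on the data, and cancelling it costs one weight per reading. We therefore read many entries at once and cancel only their total. Interference is avoided with a nearly complete graph that decomposes into induced matchings, an idea from [10, 11].

## 2 Lower bound on the number of parameters

For a Boltzmann Machine, let $\Lambda_K$ be the number of distinct sums $F(x_1)+\dots+F(x_K)$. We will repeatedly use that, for every joint distribution $P$ of the machine and every limit of such distributions,

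$$P(x_1)\cdots P(x_K)\ \text{ depends on the states only through }\ \textstyle\sum_iF(x_i). \tag{3}$$

Related sums are used in [12] to count inference functions. Maurey's sampling argument [13] improves the obvious bound $(K+1)^d$.

**Lemma 2.** *For all integers $1\le w\le K$ we have $\Lambda_K\le2^{Nw}(11K/\sqrt w)^d$.*

*Proof.* Given a sum $\mu$, draw $w$ of its terms independently at random and multiply their sum by $K/w$. The result has mean $\mu$, and each coordinate has standard deviation at most $K/(2\sqrt w)$. So some draw, rounded to an integer vector, is within $\ell_1$-distance $\rho=dK/\sqrt w\ge d$ of $\mu$. There are at most $2^{Nw}$ possible draws. Each such ball contains at most $2^d\binom{\lfloor\rho\rfloor+d}{d}\le(4e\rho/d)^d$ integer points. □

In the next two statements $w$ is any integer with $\log w\sim\beta n$, where $0<\beta\le1/2$.

**Proposition 3.** (Constant error) *Consider a network with $N$ units, made of a Boltzmann Machine with $d$ parameters followed by directed units with $d'$ parameters. Either part may be empty. Suppose that $d,d',Nw=O(2^n/n)$. If the network is $\varepsilon$-universal for a constant $\varepsilon$, then*

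$$(1-\beta/2)\,d+(1-\beta)\,d'\ge(1-o(1))R2^n/n.$$

*Proof.* Put $K=n2^n$. Lemma 2 gives $\log\Lambda_K\le(1-\beta/2)nd+o(2^n)$.

Classify the distributions $P$ of the undirected part by a most probable value of $\sum_iF(x_i)$ under $K$ independent draws. This value has probability at least $1/\Lambda_K$. Let $P,P'$ be in the same class and put $\rho=\sum_x\sqrt{P(x)P'(x)}$. Restricting the expansion of $\rho^K$ to sequences with that sum, (3) gives $\rho^K\ge1/\Lambda_K$. Hence

$$\|P-P'\|^2\le1-\rho^2\le2\ln(\Lambda_K)/K=O(1/n).$$

At an error $o(1)$, we may thus use one representative from each class.

Fix a representative. Among the visible distributions obtained by varying the directed parameters, choose a maximal set $\mathcal C$ with pairwise distances above $2/\sqrt n$. Run the corresponding networks $K$ times, all with the same top states and noise variables. Each empirical distribution has expected distance at most $\frac12\sqrt{2^n/K}=1/(2\sqrt n)$ from the true one. For some outcome of the randomness, at least half of these distances are at most $1/\sqrt n$. Those networks produce pairwise different runs.

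We count the possible runs unit by unit. Given the $K$ values of all earlier units, a unit with $j$ parameters has at most as many output sequences as there are regions cut out by $K$ hyperplanes in $\mathbb R^j$. This is at most $\sum_{i\le j}\binom Ki\le e^w(K/w)^j$. So $|\mathcal C|\le2e^{Nw}(K/w)^{d'}$, and

$$\mathcal N_{2^n}(\varepsilon+o(1))\le2\Lambda_Ke^{Nw}(K/w)^{d'}.$$

Take logarithms and use the continuity of $R$. □

**Proposition 4.** (Any error) *An $\varepsilon$-universal Boltzmann Machine with $Nw=O(D_\beta)$ has at least $(1-o(1))D_\beta$ parameters.*

*Proof.* Constant $\varepsilon$ is covered by Proposition 3, so let $\varepsilon\to0$. We may assume $\varepsilon\ge2^{-n^2}$, since raising $\varepsilon$ to this value changes $D_\beta$ by a factor $1+o(1)$. Let $\kappa$ be the least odd integer at least $1/\varepsilon$, and put $K=2\kappa2^n$.

The vectors $2^nq$, for distributions $q$, lie in at most $4^{2^n}$ half-open unit cubes of the integer grid. Fix one cube and divide it into cells of side $1/\kappa$. Choose one visible distribution of the machine from each cell that contains one.

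The identity $\phi(\sin\vartheta)=\big(\sin(\kappa\vartheta)/(\kappa\sin\vartheta)\big)^2$ defines an even polynomial of degree below $2\kappa$. It satisfies $\phi(0)=1$ and $0\le\phi(y)\le\min(1,(\kappa y)^{-2})$ on $[-1,1]$. On the chosen distributions consider the symmetric matrix

$$\Phi(q,q')=\prod_v\phi\big(2^n(q(v)-q'(v))\big).$$

Its diagonal entries are one. Summing over cells shows that its row sums, and hence its eigenvalues, are at most $(3+\pi^2/3)^{2^n}<7^{2^n}$.

Each column is a polynomial in $q$ of degree at most $K$. It can be written as a form of degree exactly $K$ in the joint probabilities, because these sum to one. By (3), the rank is at most $\Lambda_K$. The trace, which counts the chosen cells, is therefore at most $7^{2^n}\Lambda_K$.

Distributions in one cell are within $\varepsilon$ of each other, so $\mathcal N_{2^n}(2\varepsilon)\le28^{2^n}\Lambda_K$. Together with (2) and Lemma 2 this gives

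$$(2^n-1)R\le O(2^n)+d\,\big(R+(1-\beta/2)n+o(n)\big).$$

The claim follows since $R\to\infty$. □

### 2.1 Lower bound on the number of layers and units

**Corollary 5.** *All entries of the table in Section 1 are lower bounds, up to factors $1-o(1)$. In the last two rows $\log w\sim\beta n$ with $0<\beta<1/2$.*

*Proof.* For the first three rows take $\beta=1/2$ and $w=\lceil\sqrt{D_{1/2}}\rceil$. We may assume $N=O(w)$. Any network has at most $N^2/2+N$ parameters. A layered network has a bipartite graph, and hence at most $N^2/4+N$. Apply Propositions 3 and 4.

For the last two rows we may assume that the number $L$ of hidden layers is $O(D_\beta/w^2)$. Then $Nw=O(D_\beta)$, and there are $Lw^2+o(D_\beta)$ parameters. In a DBN only $O(w^2)=o(D_\beta)$ of them are undirected. Apply the same propositions. □

## 3 Constructions

The best earlier bounds that we know are the following. Neither is used in our proofs.

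**Corollary 14 in [4]** (*Pairwise models with hidden units*). *A Boltzmann Machine with $O(2^n\log n/n)$ hidden units is a universal approximator.*

**Quadratization bounds in [5].** *Every real function on $\{0,1\}^n$ equals $\min_hE(v,h)$ for a quadratic $E$ with $O(2^{n/2})$ auxiliary binary variables, and this order is necessary.*

### 3.1 Realizable sets and control units

Consider $L$ hidden layers and a graph $H$ on them. Here $H$ is either a path with $2\le L\le w^{O(1)}$, or a complete graph with constant $L\ge2$. Layers adjacent in $H$ are completely connected. At width $w$ there are $D=|E(H)|w^2$ weights.

Call a function *admissible* if it is a quadratic polynomial whose products follow the connections. Call a nonempty set of states *realizable* if it is the zero set of a non-negative admissible function. Adding a large multiple of that function gives two rules for a realizable set $\mathcal A$ and an admissible $E$:

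1. If $E\ge0$ on $\mathcal A$, its zeros in $\mathcal A$ form a realizable set, provided there are any.
2. The distribution on $\mathcal A$ proportional to $\exp E$ is a limit of distributions of the machine.

We restrict the set of states step by step. A function that agrees with an admissible one on the current set is also called admissible.

A *control unit* has a copy in every layer, and the copies are tied by penalties $(c-c')^2$ along $H$. Its product with any unit is admissible, through a copy in an adjacent layer. The usual penalties $xy-2xz-2yz+3z$ and $(x+z-1)^2$ enforce $z=xy$ and $z=1-x$, see [14]. So control units can evaluate a Boolean circuit at one unit per gate, and impose any condition that it computes. A *register* is a list of control units holding an integer in binary.

### 3.2 The capacity of a weight

**Theorem 6.** (Memory) *As $w\to\infty$, there are integers $T,g,\ell$ with*

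$$g\to\infty,\qquad g=w^{o(1)},\qquad gT\sim D,\qquad\ell\sim g\log(D/\sqrt w),$$

*such that layers of width $(1+o(1))w$ have the following property. Let $\omega(t)\in\{0,1\}^\ell$, $0\le t<T$, be arbitrary words. There is a realizable set with exactly one state for each pair $(t,b)$, $b\in\{0,1\}^g$, in which fixed registers hold $t$, $b$ and $\omega(t)$. On this set $f_0(t)+\sum_{e=1}^gb_ef_e(t)$ is admissible for all real functions $f_0,\dots,f_g$.*

*Proof.* **Layout.** Put $r=\lceil\sqrt{\log w}\rceil$, $g=2^r-1$ and $G=r^{2r}=w^{o(1)}$. Let $s$ be the largest prime with $Gs^2\le w$, so that $Gs^2\sim w$. Besides control units, each layer has $G$ *groups*, indexed by $\alpha\in\{1,\dots,r^2\}^r$. A group has one unit for each point of the plane $\mathbb F_s^2$.

Orient the edges of $H$ towards the higher layer. Partition them into $O(1)$ induced matchings $M$, each with $\Theta(L)$ edges. For the path take the nonempty residue classes modulo three, and for the complete graph take single edges.

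Two indices are *opposite* if they differ in every coordinate. A *bundle* is a triple $B=(M,\alpha,\alpha')$ with $\alpha,\alpha'$ opposite. For each edge $l\to l'$ of $M$, the bundle *links* group $\alpha$ of layer $l$, a *selector*, to group $\alpha'$ of layer $l'$, a *reader*. Number the $J=|M|s^2$ units of its readers $y_1,\dots,y_J$.

A *box* is a product of $r$ two-element subsets of $\{1,\dots,r^2\}$. It contains $2^r$ ordered opposite pairs, and each such pair lies in exactly one box. An *address* is a tuple

$$t=(M,\text{box},a,u),\qquad a\in\mathbb F_s^2,\quad1\le u\le U:=\lfloor(1-1/r)J\rfloor.$$

It *activates* the $2^r$ bundles with matching $M$ and indices in the box, which we number $e=0,\dots,g$. Groups outside these bundles are *idle*. Every other group lies in exactly one active link. Since $M$ is induced,

$$\text{a link between two groups that are not idle belongs to an active bundle.} \tag{4}$$

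The pairs $(t,e)$ correspond bijectively to the triples $(B,a,u)$. Hence the number $T$ of addresses satisfies

$$2^rT\sim G^2(1-r^{-2})^r\,|E(H)|\,s^4\sim D.$$

We enumerate the addresses lexicographically. Let $Q_1,Q_2$ be the largest powers of two with $Q_1\le s/2^r$ and $Q_2\le\min J/2^r$. Put $\ell=g\log(Q_1Q_2)$. As $\log Q_1\sim\frac12\log w$ and $\log Q_2\sim\log(D/w)$, this has the stated size.

**Control.** Introduce registers for $t$, for amplitudes $k_1,\dots,k_g\in\{2,\dots,2Q_1+1\}$, and for $z_0,\dots,z_g\in\{0,\dots,(Lw)^2\}$. Put $k_0=1$.

In each selector of the active bundle $e$, *choose* the $k_e+1$ lines through $a$ with slopes $0,\dots,k_e$. For a unit $x$ of any group, let $\sigma_x$ count the chosen lines through its point, with $\sigma_x=0$ outside active selectors. Let $\nu_x$ be zero in active readers and one elsewhere.

Both $\sigma_x$ and $\nu_x$ are affine functions of control units, if we provide an indicator for each pair $(M,\alpha)$ and for each triple $(M,\alpha,\text{line})$ with slope at most $2Q_1+1$. There are $O(GQ_1s)=O(w/2^r)$ indicators. Each costs $(\log w)^{O(1)}$ gates, after $w^{o(1)}$ gates have decoded $t$ and routed the $k_e$. All further arithmetic below costs $w^{o(1)}$ gates. So the number of control units is $o(w)$.

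We also give each bundle two registers. They hold $k_e(2u+1)$ and $z_e$ when it is the active bundle $e$, and zero when it is inactive. Writing $y^e_j$ for the reader units of bundle $e$, the functions

$$\sum_ek_e(2u+1)\sum_jy^e_j\qquad\text{and}\qquad\sum_ez_e\sum_jj\,y^e_j \tag{5}$$

are then admissible.

**Selectors.** With $x$ running over the units of all groups, consider

$$E_1=\sum_xx(\nu_x-2\sigma_x)+|M|\sum_e\big((k_e+1)(s+1)-1\big).$$

An active selector has $(k_e+1)(s-1)$ points with $\sigma_x=1$, and $\sigma_x=k_e+1$ at $a$. Its least contribution to the first sum is thus $1-(k_e+1)(s+1)$. So $E_1\ge0$, with equality exactly when idle groups are off and $x=\min(\sigma_x,1)$ in active selectors. Restrict to this set. The active readers remain free.

The affine function $\sigma_x-x$ now equals $k_e$ at the point $a$ of an active selector. It vanishes at the other points of that selector and in all idle groups.

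Take arbitrary real numbers $W_B(a',j)$ and sum $W_B(a',j)(\sigma_x-x)y_j$ over all $B,a',j$. Here $x$ is the unit at $a'$ in the selector that $B$ links to the group of $y_j$. Terms involving an idle group vanish. By (4), we have shown that

$$\sum_ek_e\sum_jW_e(a,j)\,y^e_j\quad\text{is admissible for all }W. \tag{6}$$

**Readers.** For every $B$ and $a$ let $\pi_{B,a}$ be a permutation of $\{1,\dots,J\}$, to be chosen later. By (5) and (6),

$$E_2=\sum_ek_e\Big(u^2+\sum_j\big(2\pi_{e,a}(j)-2u-1\big)y^e_j\Big)$$

is admissible. The negative coefficients in each inner sum add up to $-u^2$. So $E_2\ge0$, with equality exactly when $y^e_j$ is the indicator of $\pi_{e,a}(j)\le u$. Restrict to this set. It has exactly one state for each value of $(t,k,z)$.

The inner sum in (6) is now the $u$-th partial sum of $W_e(a,\cdot)$, taken in the order $\pi_{e,a}$. Partial sums can be prescribed freely, and $(t,e)$ corresponds bijectively to $(B,a,u)$. Since $k_0=1$, it follows that

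$$f_0(t)+\sum_{e=1}^gk_ef_e(t)\quad\text{is admissible for all real }f_0,\dots,f_g. \tag{7}$$

**Reading.** Let $k^*_e(t)\in\{2,4,\dots,2Q_1\}$ be arbitrary, and let $z^*_e(t)$ be the sum of the $j$ with $\pi_{e,a}(j)\le u$. Consider

$$E_3=\sum_{e=1}^g\big(k_e-k_e^*(t)\big)\big(k_e-k^*_e(t)-1\big)+\sum_{e=0}^g\big(z_e-z^*_e(t)\big)^2.$$

Its expansion consists of squares of registers, a function of the form (7), and a multiple of the second function in (5). So it is admissible. It is non-negative, and vanishes exactly when $z_e=z^*_e(t)$ and $k_e=k^*_e(t)+b_e$ with $b_e\in\{0,1\}$.

Restricting to this set leaves one state for each $(t,b)$. The last bit of $k_e$ is $b_e$, and its other bits give $k^*_e(t)$. Substituting $b_e=k_e-k^*_e(t)$ and using (7) proves the last assertion of the theorem.

**Writing.** Split $\omega(t)$ into $g$ pieces of $\log Q_1$ bits and $g$ residues $c_e(t)$ modulo $Q_2$. Store the former as $k^*_e(t)/2-1$. It remains to choose the permutations so that $z^*_e(t)-z^*_0(t)\equiv c_e(t)$. A fixed small circuit then outputs $\omega(t)$.

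Put $c_0=0$, draw independent uniform residues $\eta(t)$, and require $z^*_e(t)\equiv c_e(t)+\eta(t)$ for all $e$. Fix $B$ and $a$. When $u$ increases from $u-1$, the sum $z^*$ grows by $\pi_{B,a}^{-1}(u)$. So the requirement prescribes the residues of $\pi^{-1}_{B,a}(1),\dots,\pi^{-1}_{B,a}(U)$, and the prescribed residues are independent and uniform.

Every residue class contains at least $\lfloor J/Q_2\rfloor$ numbers in $\{1,\dots,J\}$. A suitable permutation therefore exists unless some residue is prescribed more than $J/Q_2\ge(1+1/r)U/Q_2$ times. For a given residue, Chernoff's inequality bounds this probability by

$$\exp\big(-U/(3r^2Q_2)\big)\le\exp\big(-2^r/(6r^2)\big).$$

There are only $w^{O(1)}=2^{O(r^2)}$ choices of $B$, $a$ and the residue. Hence some $\eta$ works for all of them. □

### 3.3 Minimal approximators

**Theorem 7.** (Minimal size) *Let $\varepsilon\in(0,1)$ be constant, or let $\varepsilon\to0$.*

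*(a) The least number of hidden units of an $\varepsilon$-universal Boltzmann Machine is*

$$(1+o(1))\sqrt{\frac{2^{n+1}R}{R+3n/4}}.$$

*(b) For DBM's with arbitrary layers the least number is $(1+o(1))\,2\sqrt{D_{1/2}}$, and two equal hidden layers attain it. For constant $\varepsilon$ the same holds for DBN's.*

*(c) If $\log w\sim\beta n$ with $0<\beta<1/2$, the least number of hidden layers of an $\varepsilon$-universal DBM of width $w$ is $(1+o(1))D_\beta/w^2$.*

*(d) For constant $\varepsilon$, a directed network needs at least $\sqrt{3/2}-o(1)$ times the units in (a). A DBN of width $w$ needs at least $\frac{1-\beta/2}{1-\beta}-o(1)$ times the layers in (c).*

*Proof of Theorem 7.* All lower bounds are in Corollary 5. For the upper bounds fix $\delta>0$, and take an architecture from Section 3.1 with $\log w\sim\beta n$ and $D\sim(1+2\delta)D_\beta$. Then $\ell\sim g(1-\beta/2)n$. Put $k=\lfloor\ell/((1+\delta)R)\rfloor$. For large $n$,

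$$T(g+k)\ge(1-o(1))\frac{D}{1+\delta}\Big(1+\frac{(1-\beta/2)n}{R}\Big)\ge2^n.$$

Thus $v=(t(g+k)+i)\bmod2^n$ maps the pairs $(t,i)$, $1\le i\le g+k$, onto the visible states.

By compactness it suffices to treat strictly positive targets. Lift the target to a strictly positive distribution $p$ on the pairs. It is enough to approximate $p$, since maps do not increase total variation. If $k>0$, let $\omega(t)$ describe the conditional distribution of $i$, given $t$ and $i>g$, as in Lemma 1(b). Denote the decoded integers by $\hat p_t(i)$.

Apply Theorem 6. With $w^{o(1)}$ further control units, add registers $i$ and $j$, compute $v$, and impose the following conditions:

- if $i\le g$, then $b$ is the $i$-th unit vector and $j=1$;
- if $i>g$, then $b=0$ and $1\le j\le\hat p_t(i)$.

Weight the remaining states by $\exp(f_0(t)+\sum_eb_ef_e(t))$. The pair $(t,i)$ gets total weight $\exp(f_0(t)+f_i(t))$ in the first case and $\hat p_t(i)\exp f_0(t)$ in the second.

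Choose $f_0(t)$ to give the pairs of the second kind their correct total mass, or put $f_0=0$ if $k=0$. Then choose $f_i(t)$ to give each pair of the first kind its exact probability. The resulting distribution is within $\varepsilon$ of $p$, and by rule 2 it is a marginal of a limit distribution of the machine. Finally, tie the visible units to the copy of the register $v$ in the first layer. In a DBN with two hidden layers, large directed weights copy this register instead.

For (a), let $H$ be complete, so that $D\sim(1-1/L)m^2/2$, and take the constant $L$ large. For (b), take $L=2$. For (c), take a path and run the construction with $\lfloor(1-\delta)w\rfloor$ in place of $w$, leaving spare units disconnected. In each case let $\delta\to0$. □

## 4 Test of universal approximation by support sets

The test in [1] rejects a network that cannot produce the set of even vectors as a support. We now find the exact reach of all tests of this kind for Boltzmann Machines.

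**Theorem 8.** (Support sets) *Put $m_n=\sqrt{8\cdot2^n/(3n)}$, fix $0<\delta<1$, and let $n$ be large. A Boltzmann Machine with $\lceil(1+\delta)m_n\rceil$ hidden units approximates the uniform distribution on every nonempty $S\subseteq\{0,1\}^n$ arbitrarily well. With at most $(1-\delta)m_n$ hidden units, only a fraction $2^{-\Omega(2^n)}$ of all sets are supports of limit distributions. For DBM's the same holds with $\sqrt2\,m_n$.*

*Proof.* For the first claim, Theorem 6 gives $T\ell\sim\frac34nD$, which exceeds $2^n$ for the architectures used in Theorem 7(a) and (b). Cut the indicator vector of $S$ into words $\omega(t)$, padding with zeros. Require that $b=0$, that $t$ is the block containing $v$, and that the bit of $\omega(t)$ belonging to $v$ is one. Exactly one state remains over each $v\in S$. Apply rule 2 with $E=0$.

Conversely, let $S$ be the visible support of a limit $P$ of joint distributions. Choose $K=2^n$ states of positive probability, with repetitions allowed, whose visible parts exhaust $S$. Suppose that the states chosen for another pair $(S',P')$ have the same sum of $F$. By (3), they all have positive probability under $P$. So $S'\subseteq S$, and by symmetry $S'=S$. There are thus at most $\Lambda_{2^n}$ supports. Lemma 2 with $w=\lceil m_n\rceil$ bounds this by $2^{((1-\delta)^2+o(1))2^n}$. □

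Consequently, fully connected machines with between $(1+\delta)m_n$ and $(1-\delta)\sqrt{2^{n+1}}$ hidden units pass every support test without being universal. The proof also shows that $(1+o(1))m_n$ is the worst-case number of auxiliary variables needed to express a Boolean constraint by the ground states of a quadratic function.

The sets of ground states of quadratic functions of $N$ bits are the vertex sets of the faces of the correlation polytope. This polytope is affinely isomorphic to the cut polytope on $N+1$ nodes [15].

**Corollary 9.** (Number of faces) *The correlation polytope and the cut polytope on $N$ nodes have $N^{(3/4+o(1))N^2}$ faces.*

*Proof.* Let $d=\binom{N+1}2$. Every nonempty face contains in its relative interior an average of $d+1$ vertices, with repetitions allowed. So there are at most $\Lambda_{d+1}$ nonempty faces, and Lemma 2 with $w=N$ gives the upper bound.

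For the lower bound use Theorem 6 with complete $H$, fixing spare units at zero. Different lists of words give different faces, and $T\ell\sim(1-1/L)\frac34N^2\log N$. Let $L\to\infty$. □

## 5 Conclusion

Formula (1) replaces parameter counting at positive error. It is attained by general Boltzmann Machines and by DBM's of exponential width, and it tends to the parameter count exactly when $\log(1/\varepsilon)$ grows faster than $n$. At constant error it separates architectures that parameter counting treats alike: an undirected weight conveys $n-\frac12\log w$ bits, and a directed weight at most $n-\log w$.

The results are asymptotic and allow weights of any magnitude. The construction needs room for control units in each layer, so it does not cover RBM's or layers of width $O(n)$. For directed networks we have proved only lower bounds. It would be interesting to know how much of the advantage of undirected connections remains when the weights are polynomially bounded in $n$.
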